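# HOW FAST CAN A FRAME SAMPLER SETTLE? A SHARP SPEED LIMIT FOR INVERSE-TRANSFORM ACTIVE PERCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QSTAR selects $K$ video frames at fixed quantiles of a saliency curve, and estimates that curve by scoring the frames it has selected. We ask how fast the frames of such a loop can converge to the quantiles of the true curve. Under an RBF Gaussian-process model with noisy scores, the best almost-sure rate in the number of rounds $r$, over all adaptive samplers, is

$$\exp\Big(-(1+o(1))\sqrt{\tfrac K8\,\log r\,\log\log r}\Big).$$

This is slower than every power of $r$. It is attained by replacing the posterior mean in QSTAR's rule with a posterior draw. For the posterior-mean rule itself we prove a lower bound at every horizon. On a video of $F$ frames, it needs quasi-polynomially many rounds to recover even one oracle frame, whereas uniformly random scoring reaches accuracy $1/F$ in $F^{2+o(1)}$ rounds. Stopping at KL threshold $\tau$ leaves an error larger than every power of $\tau$.

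## 1 INTRODUCTION

The long-video method QSTAR (Anonymous, 2027) uses a single rule for two jobs. The quantiles of its estimated saliency curve are the frames it would answer from, and they are also the frames it scores next. Its Theorem A.3 shows that the loop recovers the *oracle selection*, meaning the quantiles of the true curve, once the reconstruction error is small enough. That analysis does not say when the loop's own samples make the error small.

The two jobs conflict. A quantile depends on the integral of the curve over the whole timeline. As the selection improves, however, the observations collapse onto $K$ points, and everything between them must be extrapolated. This raises the question: *how fast can the frames a sampler looks at converge to the frames it ought to select?*

We give three results. First, we prove a speed limit for every adaptive sampler. Second, we show that inverse-transform sampling from a posterior draw attains this limit, including the constant in the exponent. Third, we bound the information that QSTAR's deterministic rule can collect by any given round, which yields lower bounds for selection recovery and for KL stopping. All three proofs track one integer, defined through the orthogonal polynomials of the sampled timestamps.

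## 2 RELATED WORK

**Convergence of queries.** The closest precedent for our question is Pearlmutter (2005). For unbiased procedures that maximize a noisy quadratic, he finds that the mean squared distance from the queries to the optimum is at best of order $r^{-1/2}$. The idea of balancing the spread of the queries against the information they carry appears there. Lai & Robbins (1982) and Keskin & Zeevi (2018) show that acting on a point estimate can stop learning altogether. These results concern models with finitely many parameters.

**Posterior sampling for target sets.** Cheng et al. (2024) choose queries from the target set of a posterior draw, and our optimal sampler applies this idea to quantiles. They prove consistency on finite domains for *complement-independent* targets, which are unaffected by function values elsewhere. They also give a counterexample without that assumption. Quantiles are not complement-independent.

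**Analytic extrapolation.** Without noise, the RBF posterior variance on an interval decays factorially in the number of distinct samples, wherever they lie (Yarotsky, 2013; Karvonen & Oates, 2026). We borrow the reduction to polynomial interpolation from this work. Demanet & Townsend (2019) and Batenkov et al. (2019) find optimal rates for noisy extrapolation from a prescribed sampling window.

In our problem the sampling windows shrink with the error, and the number of parameters that must be learned grows without bound. The results above do not determine the rate of this feedback loop.

## 3 METHODOLOGY

### 3.1 Observation Model

The saliency curve $f$ is a Gaussian process on $[0,1]$ with constant mean and kernel $\exp(-(t-t')^2/2\ell^2)$. Fix a frame budget $K\ge1$, a noise level $\sigma>0$ and a score floor $\underline s>0$. Following QSTAR's assumption that utilities lie above the floor, we state results on the event $\Omega=\{\min f>\underline s\}$, which has positive probability.

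In round $r$, a *sampler* chooses frames $x_{r,1},\dots,x_{r,K}\in[0,1]$ using the past and independent randomness. It observes each $f(x_{r,j})$ with independent $N(0,\sigma^2)$ noise. Let $\mathcal F_r$ be the history after $r$ rounds, $g_r$ the posterior mean, and $s_r$ the largest posterior standard deviation on $[0,1]$.

For a continuous function $g$, let $Q_j(g)$ be the quantile at level $z_j=(j-\frac12)/K$ of the density proportional to $\max(g,\underline s)$. The oracle frames and the selection error are

$$x_j^\star=Q_j(f),\qquad e_r=\max_j|x_{r,j}-x_j^\star|.$$

### 3.2 Sampling Rules

**Posterior-mean rule.** QSTAR's update is $x_{r+1,j}=Q_j(g_r)$. For a video with $F$ equally spaced frames, we round this to the nearest frame, which moves it by at most $1/F$. The value $F=\infty$ means no rounding. Writing $p_r$ for the density proportional to $\max(g_r,\underline s)$, KL stopping ends the loop when $D_{\rm KL}(p_r\|p_{r-1})<\tau$.

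**Posterior-draw rule.** Draw $\tilde f_{r+1}$ from the posterior given $\mathcal F_r$, and set $x_{r+1,j}=Q_j(\tilde f_{r+1})$.

## 4 RESULTS

Throughout, let

$$\rho(r)=\sqrt{\log r\,\log\log r},\qquad \kappa=\sqrt{K/8}.$$

**Theorem 1 (Speed limit).** *For every sampler, almost surely on $\Omega$,*

$$\liminf_{r\to\infty}\frac{\log(1/e_r)}{\rho(r)}\le\kappa .$$

**Theorem 2 (Posterior draws attain the limit).** *Under the posterior-draw rule, almost surely on $\Omega$,*

$$\liminf_{r\to\infty}\frac{\log(1/e_r)}{\rho(r)}=\lim_{r\to\infty}\frac{\log(1/s_r)}{\rho(r)}=\kappa .$$

Theorem 1 forces a large error in infinitely many rounds. For the posterior-mean rule, a slightly weaker bound holds at every large horizon, however the collected scores are processed.

**Theorem 3 (Information collected by QSTAR).** *Fix $\varepsilon>0$ and put $\Delta_R=\exp(-(\sqrt2\kappa+\varepsilon)\rho(R))$. Run the posterior-mean rule for $R$ rounds. As $R\to\infty$,*

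$$\Pr\big(\Omega,\ |\hat x-x_j^\star|\le\Delta_R\big)\to0,$$

*uniformly over $j$, over $F\in[1/\Delta_R,\infty]$, and over $\mathcal F_R$-measurable estimators $\hat x$.*

**Corollary 4 (Selection recovery and KL stopping).** *Fix $\varepsilon\in(0,2)$ and use the posterior-mean rule.*

*(a) Allow at most $F^{(2-\varepsilon)\log F/(K\log\log F)}$ rounds. Given $\Omega$, the probability that for some $j$ the final $j$th frame is the frame nearest $x_j^\star$ tends to zero as $F\to\infty$.*

*(b) For $F=\infty$, KL stopping terminates almost surely. Given $\Omega$, with probability tending to one as $\tau\to0$, every final frame misses its oracle frame by more than $\exp(-(\sqrt2\kappa+\varepsilon)\rho(1/\tau))=\tau^{o(1)}$.*

**Comparison of samplers.** Table 1 restates the rates as numbers of rounds. Its first row is Proposition A.5. That sampler avoids the speed limit on its final estimate because the frames it scores never settle.

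Table 1: Rounds needed to locate the oracle frames within $1/F$, with $K$ fixed.

| Frames scored | Rounds |
|---|---|
| Uniformly random | at most $F^{2+o(1)}$ |
| Quantiles of a posterior draw | at most $F^{(4+o(1))\log F/(K\log\log F)}$ |
| Quantiles of the posterior mean | at least $F^{(2-o(1))\log F/(K\log\log F)}$ |

**Remarks.** The constant $\kappa$ comes from a trade-off. Frames that concentrate at rate $e^{-a\rho(r)}$ reveal about $\log r/(2a\rho(r))$ Taylor coefficients at each oracle frame. These coefficients determine the quantiles only to accuracy $e^{-(K/(8a)+o(1))\rho(r)}$. The two exponents agree at $a=\kappa$. The Appendix also shows that under a Matérn prior no sampler converges to the oracle frames at all.

## 5 CONCLUSION

Under the RBF model, a sampler can learn the whole saliency curve while its frames converge to $K$ points, but only at a subpolynomial rate. We determined the optimal rate of convergence of the frames and showed that posterior draws attain it. QSTAR's deterministic rule faces a barrier of the same form at every horizon. Polynomial accuracy is available when the frames used for scoring are chosen separately from those used for answering.

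## REFERENCES

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

Anonymous. Active visual perception and reasoning for long video understanding. Submission to ICLR, 2027.

D. Batenkov, L. Demanet, and H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

C. X. Cheng, R. Astudillo, T. Desautels, and Y. Yue. Practical Bayesian algorithm execution via posterior sampling. *NeurIPS*, 2024.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66:1136–1167, 2018.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3, 1982.

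B. A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56, 2013.

# APPENDIX

Section A contains all proofs. Section B states the limitations.

## A THEORETICAL ANALYSIS

Unless stated otherwise, constants $c,C>0$ depend only on $K,\ell,\sigma,\underline s$, and they may change between lines. The norm $\|\cdot\|$ is the supremum norm on $[0,1]$.

**Polynomials and the posterior.** Call a polynomial *admissible* if it is monic and all its roots lie in $[0,1]$. An admissible $P$ of degree $D$ satisfies $\|P\|\le1$ and $\int_0^1\log|P|\ge-2D$. By Jensen's inequality,

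$$\int_S|P|\ge\tfrac12e^{-4D}\quad\text{whenever }S\subseteq[0,1],\ |S|\ge\tfrac12. \tag{1}$$

Put $\psi(t)=e^{-t^2/2\ell^2}$. The functions $\psi(t)t^n/(\ell^n\sqrt{n!})$ form an orthonormal basis of the RKHS $\mathcal H$ (Steinwart et al., 2006). Expanding in this basis gives, for admissible $P$ of degree $D$ and for $u\in\mathcal H$,

$$\|\psi P\|_{\mathcal H}\le(1+\ell)^D\sqrt{D!},\qquad \frac{\|(u/\psi)^{(N)}\|}{N!}\le\frac{C^{N+1}}{\sqrt{N!}}\|u\|_{\mathcal H}. \tag{2}$$

The second bound uses $\binom nN\le2^n$ and $n!\ge N!(n-N)!$.

Let $\mu_r$ be the counting measure of the $Kr$ sampled frames, with multiplicity. The posterior is Gaussian with precision form

$$\|u\|_r^2=\|u\|_{\mathcal H}^2+\sigma^{-2}\int u^2\,d\mu_r .$$

Adaptivity does not affect this, because the sampler's factors in the likelihood do not involve $f$. A continuous linear functional $L$ therefore has posterior standard deviation $\sup_u|Lu|/\|u\|_r$. Taking $u=\psi$ gives $s_r\ge c/\sqrt r$ for $r\ge1$.

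Posterior increments have standard deviation at most $|t-t'|/\ell$. Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007) give

$$\Pr\Big(\|f-g_r\|>Cs_r\sqrt{\log(e+1/s_r)}+\lambda s_r\ \Big|\ \mathcal F_r\Big)\le e^{-\lambda^2/2}. \tag{3}$$

By Borel–Cantelli, almost surely $\|f-g_r\|\le s_r\log r$ for all large $r$.

**Quantiles.** Define $L_{j,y}u=\int_0^1wu$, where $w(t)=\mathbf 1\{t<y\}-z_j$. Then $1/(2K)\le|w|\le1$ and $w(t)(t-y)\le0$. The map $y\mapsto L_{j,y}\max(g,\underline s)$ has slope at least $\underline s$ and vanishes at $Q_j(g)$. Hence

$$|Q_j(g)-Q_j(f)|\le\|g-f\|/\underline s. \tag{4}$$

Let $v_r$ be the smallest posterior standard deviation of $L_{j,y}f$ over all $j$ and $y\in[0,1]$. It is nonincreasing in $r$ and at most $s_r$. The test function $\psi(t)(t-y)$ gives $v_r\ge c/\sqrt r$.

Put $\Omega_M=\Omega\cap\{\max f\le M\}$. On this event $|L_{j,y}f|\le M|y-x_j^\star|$. Bounding the Gaussian density, for any $y$ chosen from $\mathcal F_r$ and independent randomness, we obtain

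$$\Pr\big(\Omega_M,\ |y-x_j^\star|\le h\ \big|\ \mathcal F_r\big)\le Mh/v_r. \tag{5}$$

**The resolved degree.** Define

$$A_r(n)=\min_{P\text{ monic},\ \deg P=n}\int P^2\,d\mu_r,\qquad N_r=\min\{n\ge0:A_r(n)\le n!\}.$$

Projecting roots onto $[0,1]$ shows that an admissible minimizer exists. Thus $A_r(n)$ is nonincreasing in $n$, and it is clearly nondecreasing in $r$. Placing $K$ further roots at the new frames gives

$$N_0=0,\qquad N_r\le N_{r+1}\le N_r+K .$$

If $N=N_r\ge1$, then

$$(N-1)!<A_r(n)\le Kr\quad\text{for all }n<N. \tag{6}$$

In particular, $N_r=o(\log r)$ and $\mu_r$ has at least $N$ atoms.

We use the following classical facts (Szegő, 1975). The minimizers of degrees $0,\dots,N$ are the monic orthogonal polynomials of $\mu_r$. The one of degree $N$, which we denote by $P_r$, has simple roots. Gauss quadrature at these roots has positive weights summing to $Kr$, and is exact for $\mu_r$ through degree $2N-1$. When $N_r=0$, set $P_r=1$.

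The first three theorems below are deterministic and hold for every design.

**Theorem A.1 (The resolved degree determines the uncertainty).** *With $N=N_r$,*

$$C^{-N-1}\le s_r\sqrt{N!}\le C^{N+1}.$$

*Proof. Lower bound.* Take $u=\psi P_r$. By (2) and the definition of $N_r$, we have $\|u\|_r\le C^{N+1}\sqrt{N!}$. By (1), $\|u\|\ge ce^{-4N}$.

*Upper bound.* The case $N=0$ is trivial. Otherwise let $\|u\|_r\le1$ and $G=u/\psi$. Let $\Pi$ be the $L^2(\mu_r)$ projection of $G$ onto polynomials of degree below $N$. Its coefficients $a_n$ in the monic orthogonal basis satisfy

$$\sum_{n<N}a_n^2A_r(n)\le\int G^2\,d\mu_r\le C .$$

The basis polynomials are admissible, so (6) gives $\|\Pi\|\le\sum|a_n|\le CN/\sqrt{N!}$.

The residual $G-\Pi$ has at least $N$ zeros in $[0,1]$. If it had fewer, a polynomial of degree below $N$ would match its sign, and some atom of $\mu_r$ would not be a zero. This would contradict orthogonality.

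Thus $\Pi$ interpolates $G$ at $N$ points. The interpolation remainder formula and (2) give $\|G-\Pi\|\le C^{N+1}/\sqrt{N!}$. Finally, $\|u\|\le\|G\|$. □

**Theorem A.2 (Roots follow the late frames).** *Let $\omega$ be admissible of degree $K$, let $\delta>0$, and let $0\le T\le R$. Suppose $|\omega|\le\delta$ at every frame of rounds $T+1,\dots,R$. Then at most $N_T+K+1$ roots of $P_R$ satisfy $|\omega|>2\delta$.*

*Proof.* Put $N=N_R$ and suppose there are more such roots. Then $N\ge N_T+3$. Let $V$ be the monic polynomial formed from the remaining roots of $P_R$, and set $U=VP_T$. The polynomial $U\omega$ is monic of degree below $N$.

Gauss quadrature is exact for both $U^2\omega^2$ and $U^2$. Since $U$ vanishes at every node where $|\omega|\le2\delta$,

$$I:=\int U^2\omega^2\,d\mu_R\ \ge\ 4\delta^2\int U^2\,d\mu_R .$$

The rounds after $T$ therefore contribute at most $I/4$ to $I$. The first $T$ rounds contribute at most $\int P_T^2\,d\mu_T\le N_T!$. Hence $I\le\frac43N_T!<(N-1)!$, contradicting (6). □

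For general designs, integrals can be known far more accurately than function values, as in Gauss quadrature. The next theorem excludes this for the functionals $L_{j,y}$ when the frames cluster at $K$ points.

**Theorem A.3 (Clustered frames leave the quantiles uncertain).** *For $0<\eta\le1/(2K+2)$ there exist $\delta_\eta>0$ and $n_\eta$ with the following property. Suppose the hypothesis of Theorem A.2 holds with $\delta=\delta_\eta$. If $n\ge\max(N_R,\ N_T/\eta,\ n_\eta)$, then*

$$\log(1/v_R)\le\big(\tfrac12+(K+1)\eta\big)\,n\log n .$$

*Proof. The clusters.* Let $Z=\{t\in[0,1]:|\omega(t)|\le2\delta\}$. Each component of $Z$ contains a root of $\omega$, so $Z$ consists of at most $K$ intervals. Every point of $Z$ is within $(2\delta)^{1/K}$ of a root. Choose $\delta=\delta_\eta$ so that $2K(2\delta)^{1/K}\le\frac12$ and $(2\delta)^{2\eta}\le e^{-9}$. Then $|Z|\le\frac12$.

*A test polynomial.* Fix $j$ and $y$. Let $q$ be the monic polynomial with one root at each root of $P_R$ outside $Z$, and one root in each component of $Z$ that contains an odd number of roots of $P_R$. Then $P_Rq\ge0$ outside $Z$. Set

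$$W(t)=(t-y)\,P_R(t)\,q(t)\,\omega(t)^{2\lceil\eta n\rceil}.$$

This polynomial is admissible. By Theorem A.2, its degree $D$ satisfies, for large $n$,

$$D\le(1+(2K+1)\eta)n+4K+2\le2n .$$

*Its integral and norm.* Outside $Z$ we have $wW\le0$, and on $Z$ we have $|W|\le e^{-9n}$. By (1),

$$|L_{j,y}(\psi W)|\ge ce^{-8n}-e^{-9n}.$$

Since $|W|\le|P_R|$ on $[0,1]$, (2) gives $\|\psi W\|_R\le C^n\sqrt{D!}$. Therefore $\log(1/v_R)\le\frac12D\log n+O(n)$, which proves the claim for large $n$. □

Taking $T=R$ makes the clustering hypothesis vacuous. So for every design,

$$\log(1/v_R)\le C(N_R+2)\log(N_R+2). \tag{7}$$

**Theorem A.4 (Error after a degree is resolved).** *For any sampler, let $T_n=\inf\{r:N_r\ge n\}$. There is a random variable $B\ge0$ with $\mathbb EB\le1$ such that*

$$\|g_r-f\|\le BC^n/\sqrt{n!}\qquad\text{for all }n\ge1,\ r\ge T_n .$$

*Proof.* Condition on $\mathcal F_{T_n}$, on the event $T_n<\infty$. Since $n\le N_{T_n}<n+K$, Theorem A.1 and (3) bound the $L^2$ norm of $\|f-g_{T_n}\|$ by $C_0^n/\sqrt{n!}$.

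For $r\ge T_n$ we have $g_r-g_{T_n}=\mathbb E[f-g_{T_n}\mid\mathcal F_r]$. By Doob's inequality, $Y_n=\sup_{r\ge T_n}\|g_r-f\|$ has mean at most $3C_0^n/\sqrt{n!}$. Set $Y_n=0$ when $T_n=\infty$, and take $B=\sum_{n\ge1}(6C_0)^{-n}\sqrt{n!}\,Y_n$. □

From now on, $\omega(t)=\prod_j(t-x_j^\star)$, so that $|\omega(x_{r,j})|\le e_r$.

**Proof of Theorem 1.**

*Concentration limits the degree.* Let $a>0$ and $r_0\ge16$, and suppose that

$$e_r\le e^{-a\rho(r)}\quad\text{for all }r\ge r_0. \tag{8}$$

Put $m=\lceil\log R/(2a\rho(R))\rceil$. The ratio $\rho(r)/\log r$ decreases for $r\ge16$, so $e_r^{2m}\le1/r$ for $r_0\le r\le R$. For large $R$,

$$A_R(Km)\le\int\omega^{2m}\,d\mu_R\le Kr_0+K\log R\le(Km)!.$$

Since $\log m\sim\frac12\log\log R$, we conclude that

$$N_R\le Km,\qquad \tfrac12Km\log(Km)=(\kappa^2/a+o(1))\,\rho(R). \tag{9}$$

*The degree limits concentration.* Now take $a>\kappa$, and let $\mathcal E$ be the intersection of $\Omega_M$ with (8). Apply Theorem A.3 with $n=Km$, a small $\eta$, and a fixed $T\ge r_0$ such that $e^{-a\rho(T)}\le\delta_\eta$. This is allowed for large $R$ because $N_T\le KT$.

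As $\kappa^2/a<\kappa$, we get $v_R\ge e^{-\kappa\rho(R)}$ on $\mathcal E$ for all $R$ beyond a deterministic threshold. Inequality (5) with $y=x_{R+1,1}$ gives

$$\Pr(\mathcal E)\le Me^{\kappa\rho(R)-a\rho(R+1)}\longrightarrow0 .$$

A countable union over $M$, $r_0$ and rational $a>\kappa$ completes the proof. □

**Proof of Theorem 2.** Fix $M$ and work on $\Omega_M$. In this proof, constants may depend on the sample path. The draw $\tilde f_{r+1}$ also satisfies (3), so (4) gives

$$e_{r+1}\le2s_r\log r/\underline s\quad\text{for all large }r. \tag{10}$$

*The frames are spread out.* Call round $r$ *good* if $\underline s<\tilde f_r\le M$ on $[0,1]$. Its conditional probability is $\Pr(\Omega_M\mid\mathcal F_{r-1})$. This converges to $4\theta:=\Pr(\Omega_M\mid\mathcal F_\infty)$, which is almost surely positive on $\Omega_M$. By Azuma's inequality and Borel–Cantelli, at least $3\theta R$ of the first $R$ rounds are good for all large $R$.

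The draw has the posterior law, so (5) gives

$$\Pr(r\text{ is good},\ |x_{r,j}-y|\le h\mid\mathcal F_{r-1})\le Mh/v_{r-1}.$$

Apply Azuma's inequality, with deviation $R^{2/3}$, to each of the $O(R^2)$ intervals in $[0,1]$ with endpoints in $R^{-1}\mathbb Z$. By Borel–Cantelli and the monotonicity of $v_r$, for all large $R$ and simultaneously for all $j,y,h$,

$$\#\{\text{good }r\le R:|x_{r,j}-y|\le h\}\le M(Rh+1)/v_R+R^{2/3}.$$

Put $N=N_R$ and $h=\theta v_R/(M(N+1))$, and sum this bound over the roots $y$ of $P_R$. The total is at most $\theta R+o(R)$, because $N=o(\log R)$ and $v_R\ge c/\sqrt R$. Hence, for each $j$, at least $\theta R$ rounds place $x_{r,j}$ farther than $h$ from every root.

*The frames converge.* It follows that $N!\ge\int P_R^2\,d\mu_R\ge\theta Rh^{2N}$. Together with (7), this gives $\log R\le C(N+2)^2\log(N+2)$. So $N\to\infty$, and Theorem A.1 yields $s_R\le e^{-c\sqrt{\log R}}$ for large $R$. By (10), $e_r\to0$.

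*The sharp rate.* Theorem A.3 now applies with $n=N$ for every fixed $\eta$, giving

$$0\le\log(1/h)\le(\tfrac12+o(1))N\log N .$$

Choose $d\in(0,1)$ so that the intervals $[x_j^\star-2d,x_j^\star+2d]$ are disjoint. One of them, say the $j$th, contains at most $N/K$ roots of $P_R$. All but finitely many rounds have $e_r\le d$. Using only the $j$th frame of each round,

$$N!\ge\tfrac12\theta R\,h^{2N/K}d^{2N}.$$

Therefore $K\log R\le(1+o(1))N^2\log N$, and so

$$N\ge(1-o(1))\sqrt{2K\log R/\log\log R}.$$

Theorem A.1 gives $\log(1/s_R)\ge(\kappa-o(1))\rho(R)$. By (10), condition (8) holds with some $r_0$ for every $a<\kappa$. Combined with Theorem 1, this proves the assertion about $e_r$.

Finally, (9) and Theorem A.1 give $\log(1/s_R)\le(\kappa^2/a+o(1))\rho(R)$. Let $a\uparrow\kappa$. □

**Proof of Theorem 3.** Work on $\Omega_M\cap\{B\le M\}$, with $B$ from Theorem A.4. Constants may depend on $M$ and $\varepsilon$, but not on $F$ or the sample path. By (4),

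$$e_r\le\frac{MC^n}{\underline s\sqrt{n!}}+\frac1F\qquad\text{for }r>T_n. \tag{11}$$

Set $\bar n=\lceil(1+\gamma)\sqrt{4K\log R/\log\log R}\,\rceil$. Choose $\gamma>0$ so small that, for large $R$,

$$\tfrac12\bar n\log\bar n\le(\sqrt2\kappa+\varepsilon/2)\rho(R).$$

We claim that $N_R<\bar n$ for large $R$. Suppose not, and put $R'=T_{\bar n}\le R$, $N=N_{R'}$ and $P=P_{R'}$. Then $\bar n\le N<\bar n+K$.

*The roots approach the oracle frames.* For $1\le n\le N$ we have $1/F\le\Delta_R\le1/\sqrt{n!}$. So (11) bounds $|\omega|$ by $C^n/\sqrt{n!}$ at all frames after round $T_n$. By Theorem A.2, at most $n+2K$ roots of $P$ have $|\omega|>2C^n/\sqrt{n!}$.

On $\Omega_M$ the oracle frames are at least $\underline s/(KM)$ apart. The distance from a point $y$ to the nearest oracle frame is therefore at most $C|\omega(y)|$. Order the roots $y_1,\dots,y_N$ by decreasing $|\omega|$. Taking $n=i-2K-1$ when this is positive, and the trivial bound otherwise, gives

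$$\min_j|y_i-x_j^\star|\le\exp(-\tfrac12i\log i+CN),\qquad 1\le i\le N. \tag{12}$$

*One cluster is too tight.* Group the indices $i$ by nearest oracle frame. Some group $S$ satisfies

$$\sum_{i\in S}i\log i\ge\frac1K\sum_{i\le N}i\log i=\frac{N^2\log N}{2K}-O(N^2).$$

Let $k=\max S$. For the other $i\in S$, the distance $|y_i-y_k|$ is at most twice the right side of (12). All remaining distances are at most one. Thus

$$\log|P'(y_k)|\le-\frac{N^2\log N}{4K}+O(N^2).$$

On the other hand, $P(t)/(t-y_k)$ is monic of degree $N-1$ and vanishes at every node except $y_k$. By (6) and Gauss quadrature,

$$1\le\int\Big(\frac{P(t)}{t-y_k}\Big)^2d\mu_{R'}\le KR\,P'(y_k)^2 .$$

Combining the last two displays,

$$\log R\ge\frac{N^2\log N}{2K}-O(N^2)\ge\big((1+\gamma)^2-o(1)\big)\log R .$$

This is a contradiction, which proves the claim.

*No estimator does better.* Fix a small $\eta$. Choose a constant $n_1$ for which the right side of (11) is at most $\delta_\eta$ when $R$ is large. Apply Theorem A.3 with $n=\bar n$ and $T=\min(R,T_{n_1})$, noting that $N_T<n_1+K$. For small enough $\eta$ it gives

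$$v_R\ge\exp\big(-(\sqrt2\kappa+3\varepsilon/4)\rho(R)\big).$$

By (5) and Markov's inequality for $B$,

$$\Pr(\Omega,\ |\hat x-x_j^\star|\le\Delta_R)\le\Pr(\max f>M)+\frac1M+Me^{-\varepsilon\rho(R)/4}.$$

Let $R\to\infty$ and then $M\to\infty$. □

**Proof of Corollary 4.**

*Selection recovery.* Let $R$ be the integer part of the stated number of rounds. Then

$$\sqrt2\kappa\,\rho(R)=\big(\sqrt{1-\varepsilon/2}+o(1)\big)\log F .$$

Applying Theorem 3 with a sufficiently small parameter, we have $\Delta_R\ge1/F$ for large $F$. The frame nearest $x_j^\star$ lies within $1/F$ of it, so a union bound over $j$ proves (a).

*KL stopping.* Orthogonality of martingale increments gives $\mathbb E\sum_r\|g_r-g_{r-1}\|_{L^2}^2\le1$. Doob's inequality gives $\sup_r\|g_r\|<\infty$ almost surely. Using the floor,

$$D_{\rm KL}(p_r\|p_{r-1})\le\int\frac{(p_r-p_{r-1})^2}{p_{r-1}}\le C'\|g_r-g_{r-1}\|_{L^2}^2$$

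for a finite random $C'$ that does not depend on $r$. The divergences thus have an almost surely finite sum $\Sigma$, and the loop stops within $2+\Sigma/\tau$ rounds.

With probability tending to one, this is at most $R=\lceil\tau^{-1}\log(1/\tau)\rceil$. Since $\rho(R)\sim\rho(1/\tau)$, part (b) follows from Theorem 3 with $\varepsilon/2$, applied to the selection at the earlier of $R$ and the stopping round. □

**Proposition A.5 (Uniform scoring).** *If the frames are independent and uniform on $[0,1]$, then almost surely $\max_j|Q_j(g_R)-x_j^\star|\le R^{-1/2+o(1)}$.*

*Proof.* Put $N=N_R$. Since $\int_0^1-\log|P_R|\le2N$, the set $\{|P_R|\ge e^{-4N}\}$ has measure at least $\frac12$. It is a union of at most $N+1=o(\log R)$ intervals. Almost surely, the empirical distribution function of the frames is eventually within $R^{-1/3}$ of the uniform one. So this set contains at least $R/3$ frames, and $N!\ge Re^{-8N}/3=R^{1-o(1)}$. Now apply Theorem A.1, (3) and (4). □

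**Remark on rougher kernels.** Suppose instead that the RKHS contains every smooth compactly supported function, as it does for Matérn kernels. If $e_r\to0$, some interval contains no sampled frame. Place two nonnegative bumps with disjoint supports in it. For every $j$ and $y$, the weight $w$ has constant sign on at least one support, so $\inf_rv_r>0$. By (5), for all $u,h>0$,

$$\Pr(\Omega_M,\ e_r\to0,\ \inf_rv_r\ge u)\le Mh/u .$$

Letting $h\to0$ shows that $\Pr(\Omega,\ e_r\to0)=0$ for every sampler.

## B LIMITATIONS

First, the model idealizes QSTAR. The prior is correctly specified, its hyperparameters are fixed, and scores have no context bias. Every observation enters the posterior, whereas the implementation keeps one cached score per frame and refits its hyperparameters.

Second, the results are asymptotic with $K$ fixed. At $K=16$ or $32$, the separation in Table 1 appears only far beyond practical video lengths. The results address convergence to the oracle selection and make no claim about benchmark accuracy after two or three rounds.

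Third, for the posterior-mean rule we prove lower bounds only. When $K=1$ and $F=\infty$, symmetry keeps its frame at $\frac12$ forever. We do not determine whether it converges to the oracle frames for $K\ge2$, or whether the factor $\sqrt2$ in Theorem 3 can be removed.
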